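# Catastrophic Overtraining Follows from a Single Error Recursion

Claude

*Autonomous unpublished manuscript*

## Abstract

A better pre-trained model can become a worse fine-tuned model. Springer et al. (2025) named this effect **catastrophic overtraining** and proved that it occurs in two-layer linear networks fine-tuned by mini-batch gradient descent. Their argument uses two auxiliary training processes and sixteen lemmas. We give a proof with one lemma, built on an exact recursion for the difference between the weights and a diagonal sequence. A single induction then handles batch noise, inexact pre-training and regularization together. The proof keeps the explicit bounds on learning rate, batch size and initialization, up to misprints that we list, and quotes only the standard concentration of Gaussian sample covariances. It also yields progressive sensitivity and the exact misalignment threshold.

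## 1 Introduction

Longer pre-training usually improves a language model, but the gain need not survive fine-tuning. Springer et al. (2025), cited below as [S], observed this experimentally and explained it with a two-layer linear network. The network acquires features one at a time, and fine-tuning distorts only the features already acquired. Their main theorem [S, Theorem 4.7, formally A.25] says that late features do more harm than good when the tasks are misaligned. It also says that regularization postpones the harm but worsens the fit to the new task.

The theorem is a short calculation when the weights are exactly diagonal. The work lies in showing that finite batches and inexact checkpoints do not change the answer. The original proof passes from infinite to finite batches, and then from ideal to actual checkpoints. These comparisons take seven of its sixteen lemmas.

In this paper, we show that **one algebraic identity replaces both comparisons.** The identity writes the leading part of the error update as a positive semidefinite operator $J^*J$. A gradient step along such an operator cannot enlarge the error, and the two remaining terms are easy to bound.

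Section 2 presents the setting and the idea. Appendix A contains the complete proof, and Appendix B matches our statement with the printed one. Our contributions are:

1. **A short proof:** We obtain the quantitative theorem, and progressive sensitivity with it, from one deterministic lemma (Lemma A.2).
2. **Every regularization strength:** Our errors grow at a rate independent of the penalty. The corresponding estimate in [S] fails for large penalties (Appendix B.2).
3. **The exact threshold:** We lower the misalignment factor from $4$ to $2.01$ at the original accuracy, and to the optimal value $2$ as the accuracy improves (Theorem A.5).

## 2 A direct analysis of overtraining

### 2.1 Pre-training setting

We use the model of [S]. The network is $\theta=W_1W_2$ with $W_1,W_2\in\mathbb R^{d\times d}$, and inputs are standard Gaussian. The pre-training and fine-tuning tasks are the linear maps

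$$A=U\operatorname{diag}(a_1,\dots,a_d)V^\top,\qquad B=U\operatorname{diag}(b_1,\dots,b_d)V^\top,$$

where $U,V$ are orthogonal, $a_1>\dots>a_d>0$, and $b_i>0$. The losses are $\mathcal L_{\rm pre}(\theta)=\|\theta-A\|_F^2$ and $\mathcal L_{\rm ft}(\theta)=\|\theta-B\|_F^2$.

Pre-training by gradient flow produces checkpoints $n=1,\dots,d$, of which the $n$th has learned $n$ features. Precisely, its weights $W_1(0),W_2(0)$ satisfy

$$\|W_1(0)-UD(0)\|_F\le\rho,\qquad \|W_2(0)-D(0)V^\top\|_F\le\rho, \tag{1}$$

where $D(0)=\operatorname{diag}(\sqrt{a_1},\dots,\sqrt{a_n},0,\dots,0)$. Here $\rho=e^{-C\tau}$ for an initialization of scale $e^{-\tau}$. As in [S], this is the only property of pre-training that we use. Appendix B.1 recalls its derivation.

### 2.2 Fine-tuning setting

Fine-tuning takes $K$ steps of size $\eta$ on $\mathcal L_{\rm ft}(\theta)+\lambda\|\theta-\theta(0)\|_F^2$, estimating the first term from batches of $m$ inputs. With $S_k=\frac1m\sum xx^\top$ summed over batch $k$, the update is

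$$
\begin{gathered}
G=(\theta-B)S_k+\lambda(\theta-\theta(0)),\\
W_1^+=W_1-2\eta\,GW_2^\top,\qquad W_2^+=W_2-2\eta\,W_1^\top G.
\end{gathered}\tag{2}
$$

Unmarked quantities are taken at step $k$, and $+$ marks step $k+1$. For the run from checkpoint $n$, put

$$P_\lambda(n)=\mathcal L_{\rm pre}(\theta(K)),\qquad Q_\lambda(n)=\mathcal L_{\rm ft}(\theta(K)),\qquad \Delta_\lambda(n)=P_\lambda(n)-\mathcal L_{\rm pre}(\theta(0)).$$

**Definition 2.1 (Inflection point).** Let $H_\lambda=\{2\le n\le d: P_\lambda(n)>P_\lambda(n-1)\}$ be the set of harmful features. The *inflection point* $r_\lambda$ is the least $r\in\{1,\dots,d\}$ such that $H_\lambda$ contains every $n$ with $r<n\le d$.

The main text of [S] uses instead the least $r$ with $r+1\in H_\lambda$, which we take to be $d$ if $H_\lambda$ is empty. Under either definition, shrinking $H_\lambda$ can only increase $r_\lambda$, so our results cover both.

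**Definition 2.2 (Misalignment).** For $r\ge1$, the tasks are *$(\alpha,r)$-misaligned* if $b_i>\alpha a_i$ for all $i>r$.

### 2.3 Warm-up: diagonal weights

Suppose that $\rho=0$ and $S_k=I$, and write $s=1/(1+\lambda)$ and $g_i=|a_i-b_i|$. Unlearned features stay at zero, while a learned feature moves from $a_i$ to $c_i=a_i+s(b_i-a_i)$. The limit is

$$\Theta=U\operatorname{diag}(c_1,\dots,c_n,0,\dots,0)V^\top,$$

and its losses are

$$\mathcal L_{\rm pre}(\Theta)=s^2\sum_{i\le n}g_i^2+\sum_{i>n}a_i^2,\qquad \mathcal L_{\rm ft}(\Theta)=(1-s)^2\sum_{i\le n}g_i^2+\sum_{i>n}b_i^2. \tag{3}$$

Learning feature $n$ therefore gains $a_n^2$ during pre-training and loses $s^2g_n^2$ during fine-tuning.

### 2.4 Finite batches and actual checkpoints

The same conclusions hold for the process (2), provided that $a_i\ne b_i$ for all $i$ and the training parameters are chosen as in Assumption A.1 with a small enough tolerance.

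**Theorem 2.3 (Progressive sensitivity; informal version of Theorem A.4).** *With high probability, the forgetting $\Delta_\lambda(n)$ is positive and strictly increasing in $n$.*

**Theorem 2.4 (Catastrophic overtraining; informal version of Theorem A.5).** *With high probability:*

1. ***Without a penalty, misaligned features are harmful.*** *If the tasks are $(2,r)$-misaligned, then $P_0(r)<P_0(r+1)<\dots<P_0(d)$.*
2. ***A penalty postpones the harm and worsens the downstream fit.*** *As $\lambda$ grows, $r_\lambda$ does not decrease and every $Q_\lambda(n)$ increases.*

*Proof sketch.* Let $D$ be the diagonal weights of the warm-up, and in the singular bases put $z=(W_1-D,\,W_2-D)$. The linear map $J(X,Y)=XW_2+DY$ satisfies $Jz=\theta-D^2$ exactly. Subtracting the two gradient updates produces the adjoint of this same map:

$$z^+=\bigl(I-2\eta(1+\lambda)J^*J\bigr)z+\text{noise term}+\text{residual term}.$$

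The operator in parentheses has norm at most one. The residual term is $O(\eta\|z\|)$, with a constant independent of $\lambda$. Hence $\theta(K)$ is close to $\Theta$, and both theorems can be read from (3). ∎

## 3 Related Work

**Catastrophic overtraining.** The model and both theorems are due to [S], whose proof is the only earlier one we know. We retain their scalar contraction argument and their comparison of the limiting losses (3). Our contribution is the perturbation argument between these two steps. Later work addresses different questions. Feng et al. (2026) adapt the model to three training stages, and Rofin et al. (2026) connect overtraining to learning rates and sharpness. Nwemadji et al. (2026) study harmful pre-training for LoRA in single-index models.

**Linear network dynamics.** The reduction of aligned weights to independent scalar equations goes back to Saxe et al. (2014). Gidel et al. (2019) prove sequential feature learning in continuous and discrete time. The calculation in Appendix B.1 comes from these works.

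**Stability of gradient methods.** It is classical that a small gradient step on a smooth convex function is non-expansive. Hardt et al. (2016) use this to compare runs of stochastic gradient descent, and Richards and Kuzborskij (2021) use an approximate version for shallow networks. Elkabetz and Cohen (2021) control the distance between trajectories by the least Hessian eigenvalue, and split the Hessian of a linear network into a positive semidefinite part and a residual part. Our identity (6) is an exact finite-difference form of that splitting.

## 4 Discussion

In this model, catastrophic overtraining reduces to comparing $|b_n-a_n|/(1+\lambda)$ with $a_n$, and one induction carries the comparison over to mini-batch training. The argument does not require the $b_i$ to be ordered. It uses Gaussian sampling only to bound $S_k-I$.

We inherit the limits of the original setting. The tasks share singular vectors, and the allowed errors are exponentially small in $\eta K$. Some such condition on the checkpoint is needed, since a small unlearned diagonal entry grows by a factor of about $1+2\eta b_i$ per step. We have not tried to optimize the batch size, and we do not revisit the separate warm-up result of [S] on Gaussian weight noise.

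## References

Elkabetz, O. and Cohen, N. Continuous vs. discrete optimization of deep neural networks. *NeurIPS*, 2021. arXiv:2107.06608.

Feng, L., Ghosal, G. R., Springer, J. M., Zhong, Z., and Raghunathan, A. Early data exposure improves robustness to subsequent fine-tuning. arXiv:2605.12705, 2026.

Gidel, G., Bach, F., and Lacoste-Julien, S. Implicit regularization of discrete gradient dynamics in linear neural networks. *NeurIPS*, 2019. arXiv:1904.13262.

Hardt, M., Recht, B., and Singer, Y. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

Nwemadji, G., Loureiro, B., and Barbier, J. When pre-training hurts LoRA fine-tuning: A dynamical analysis via single-index models. arXiv:2602.02855, 2026.

Richards, D. and Kuzborskij, I. Stability & generalisation of gradient descent for shallow neural networks without the neural tangent kernel. *NeurIPS*, 2021.

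Rofin, M., Varre, A., and Flammarion, N. (How) learning rates regulate catastrophic overtraining. arXiv:2604.13627, 2026.

Saxe, A. M., McClelland, J. L., and Ganguli, S. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR*, 2014. arXiv:1312.6120.

[S] Springer, J. M., Goyal, S., Wen, K., Kumar, T., Yue, X., Malladi, S., Neubig, G., and Raghunathan, A. Overtrained language models are harder to fine-tune. *ICML*, PMLR 267:56719–56789, 2025. Statement numbers refer to arXiv:2503.19206.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Proofs for Section 2

### A.1 Assumptions and Normalization

Let $\Gamma$ and $\mu$ be the largest and smallest of the numbers $a_i,b_i$, and let $g=\min_i g_i$. The following is [S, Assumption A.21], with the corrections explained in Appendix B.2.

**Assumption A.1.** Fix $\lambda_0>0$, $\delta\in(0,1)$ and

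$$0<\epsilon<\frac{g^2}{4000\,d\,(1+\lambda_0)^2\,\Gamma^2}.$$

The training parameters satisfy:

1. Penalty and learning rate: $0\le\lambda<\lambda_0$ and $0<4\eta(\lambda_0+2)\Gamma<1$.
2. Number of steps: $K\ge(4\eta\mu)^{-1}\log(1/\epsilon)$.
3. Batch size: $m\ge C_1^2\bigl(d+\log(10dK/\delta)\bigr)\,\epsilon^{-2}(1+32\eta\Gamma)^{2K}$.
4. Checkpoint error: $\rho\le\sqrt\Gamma\,\epsilon\,(1+32\eta\Gamma)^{-K}$.

Here $C_1\ge1$ is the absolute constant in the one result we quote (Vershynin, 2018, Theorem 4.6.1 and Exercise 4.7.3). If $S$ is the sample covariance of $m$ independent standard Gaussian vectors in $\mathbb R^d$, $u>0$ and $m\ge d+u$, then

$$\Pr\Bigl[\|S-I\|_{\rm op}>C_1\sqrt{(d+u)/m}\Bigr]\le2e^{-u}. \tag{4}$$

**Normalization.** Replace $W_1,W_2,S_k,a_i,b_i,\eta,\rho$ by

$$U^\top W_1/\sqrt\Gamma,\quad W_2V/\sqrt\Gamma,\quad V^\top S_kV,\quad a_i/\Gamma,\quad b_i/\Gamma,\quad \eta\Gamma,\quad \rho/\sqrt\Gamma.$$

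This preserves (1), (2) and Assumption A.1, and divides all losses by $\Gamma^2$. In the proofs we therefore take $U=V=I$ and $\Gamma=1$. Pairs of matrices carry the Euclidean norm $\|(X,Y)\|^2=\|X\|_F^2+\|Y\|_F^2$.

### A.2 Dynamics of Fine-Tuning

**Lemma A.2.** *In normalized units, let $\ell=1+\lambda$, $4\eta\ell\le1$ and $e^{-4\eta\mu K}\le\epsilon\le1$. Suppose that*

$$\|(W_1(0)-D(0),\,W_2(0)-D(0))\|\le\omega,\qquad \|S_k-I\|_F\le\omega\quad(0\le k<K),$$

*where $6\ell^2\omega(1+4\eta)^K\le\epsilon$. Then*

$$\|\theta(0)-D(0)^2\|_F\le\epsilon,\qquad \|\theta(K)-\Theta\|_F\le3\sqrt d\,\epsilon.$$

*Proof.* **The diagonal sequence.** Starting from $D(0)$, define diagonal matrices by

$$R=D^2-B+\lambda(D^2-D(0)^2),\qquad D^+=D-2\eta RD.$$

For $i>n$ we always have $D_{ii}=0$ and $R_{ii}=-b_i$. For $i\le n$, the entry $x=D_{ii}$ satisfies $R_{ii}=\ell(x^2-c_i)$, so

$$x^+-\sqrt{c_i}=\bigl[1-2\eta\ell\,x(x+\sqrt{c_i})\bigr](x-\sqrt{c_i}).$$

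If $x$ lies between $\sqrt{a_i}$ and $\sqrt{c_i}$, then $2\mu\le x(x+\sqrt{c_i})\le2$, and the bracket lies in $[0,1-4\eta\mu]$. Thus $x$ stays between these two values, $|R_{ii}|\le\ell|a_i-c_i|=g_i\le1$, and $|x(K)^2-c_i|\le2e^{-4\eta\mu K}$. Consequently

$$\|D\|_{\rm op},\ \|R\|_{\rm op},\ \|D^2-B\|_{\rm op}\le1,\qquad \|D(K)^2-\Theta\|_F\le2\sqrt d\,\epsilon. \tag{5}$$

**The identity.** Put $z=(E,F)=(W_1-D,\,W_2-D)$. At each step, define a linear map and its adjoint by

$$J(X,Y)=XW_2+DY,\qquad J^*M=(MW_2^\top,\,DM).$$

Then $Jz=\theta-D^2$, and therefore

$$G-R=\ell Jz+N,\qquad\text{where } N=(\theta-B)(S_k-I)-\lambda(\theta(0)-D(0)^2).$$

The update directions of the weights and of $D$ differ by

$$GW_2^\top-RD=(G-R)W_2^\top+RF^\top,\qquad W_1^\top G-DR=D(G-R)+E^\top G.$$

The first terms on the two right-hand sides form $J^*(G-R)$. Hence

$$\boxed{\,z^+=(I-2\eta\ell J^*J)z-2\eta J^*N-2\eta\,(RF^\top,\,E^\top G).\,} \tag{6}$$

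**The induction.** We claim that $v_k=\|z(k)\|+2\ell\omega$ satisfies

$$v_k\le3\ell\omega(1+4\eta)^k\le\frac{\epsilon}{2\ell}\qquad(0\le k\le K). \tag{7}$$

The second inequality is the hypothesis on $\omega$, and the first holds at $k=0$. Whenever (7) holds at step $k$, we have $\|W_2\|_{\rm op}\le3/2$. So $\|J\|\le\sqrt{9/4+1}\le2$, and

$$\|\theta-D^2\|_F\le2\|z\|\le\epsilon. \tag{8}$$

In particular, $\|\theta(0)-D(0)^2\|_F\le2\omega$.

Now assume (7) at some $k<K$. By (5) and (8), $\|\theta-B\|_{\rm op}\le2$, so

$$\|N\|_F\le2\omega+2\lambda\omega=2\ell\omega,\qquad \|G\|_{\rm op}\le1+2\ell\|z\|+2\ell\omega\le1+2\ell v_k\le2.$$

The self-adjoint operator $2\eta\ell J^*J$ has its eigenvalues in $[0,8\eta\ell]\subseteq[0,2]$, so $\|I-2\eta\ell J^*J\|\le1$. Bounding the three terms of (6) in order gives

$$\|z^+\|\le\|z\|+8\eta\ell\omega+4\eta\|z\|.$$

This says that $v_{k+1}\le(1+4\eta)v_k$, which proves (7). The lemma follows from (5) and from (8) at $k=0$ and $k=K$. ∎

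**Corollary A.3.** *Under Assumption A.1, fix at most two penalties in $[0,\lambda_0)$. With probability at least $1-\delta$, for these penalties and every $n$, the numbers*

$$P_\lambda(n),\qquad Q_\lambda(n),\qquad \mathcal L_{\rm pre}(\theta(0))$$

*lie within $\zeta=7d\epsilon\Gamma^2$ of $\mathcal L_{\rm pre}(\Theta)$, $\mathcal L_{\rm ft}(\Theta)$ and $\sum_{i>n}a_i^2$, respectively.*

*Proof.* The runs use at most $2dK$ batches, which may be shared between runs. Apply (4) with $u=\log(10dK/\delta)$ and take a union bound. With probability at least $1-\delta$, all batch errors and checkpoint errors in Lemma A.2 are at most

$$\omega=\sqrt{2d}\,\epsilon\,(1+32\eta)^{-K}.$$

Since $4\eta\le1$, we have $(1+4\eta)e^{4\eta}\le(1+4\eta)(1+8\eta)\le1+32\eta$. Also $e^{-4\eta K}\le e^{-4\eta\mu K}\le\epsilon$ and $d\ell^2\epsilon<1/4000$. Therefore

$$6\ell^2\omega(1+4\eta)^K\le6\sqrt{2d}\,\ell^2\epsilon^2\le\epsilon,$$

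and the lemma applies. Both $\Theta$ and $D(0)^2$ are within Frobenius distance $\sqrt d$ of $A$ and of $B$. Moving either by at most $3\sqrt d\,\epsilon$ changes each squared distance by at most $6d\epsilon+9d\epsilon^2\le7d\epsilon$. ∎

### A.3 Formal Statement and Proof of Theorem 2.3

**Theorem A.4.** *Under Assumption A.1, with probability at least $1-\delta$, we have $0<\Delta_\lambda(1)<\dots<\Delta_\lambda(d)$.*

*Proof.* By Corollary A.3 and (3), $\Delta_\lambda(n)$ is within $2\zeta$ of $\sum_{i\le n}s^2g_i^2$. Each summand is at least $g^2/(1+\lambda_0)^2>4\zeta$. ∎

### A.4 Formal Statement and Proof of Theorem 2.4

**Theorem A.5.** *Under Assumption A.1, each of the following holds with probability at least $1-\delta$.*

1. *If the tasks are $(2.01,r)$-misaligned, and in particular if they are $(4,r)$-misaligned, then $P_0(n)>P_0(n-1)$ for every $n>r$. Moreover, for any $n\ge2$ with $b_n|b_n-2a_n|>14d\epsilon\Gamma^2$, the difference $P_0(n)-P_0(n-1)$ has the sign of $b_n-2a_n$.*

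2. *Let $0\le\lambda_2<\lambda_1<\lambda_0$ and $s_j=1/(1+\lambda_j)$. Suppose also that*
$$\epsilon<\frac{\kappa g^2}{4000\,d\,\Gamma^2},\qquad\text{where }\kappa=\min\bigl\{s_2^2-s_1^2,\ (1-s_1)^2-(1-s_2)^2\bigr\}.$$
*Then $r_{\lambda_1}\ge r_{\lambda_2}$, and $Q_{\lambda_1}(n)>Q_{\lambda_2}(n)$ for every $n$.*

*Proof.* On the event of Corollary A.3, equation (3) gives

$$\bigl|P_\lambda(n)-P_\lambda(n-1)-(s^2g_n^2-a_n^2)\bigr|\le2\zeta. \tag{9}$$

For part 1, take $s=1$. If $b_n>2.01a_n$, then $a_n<g_n/1.01$, so $g_n^2-a_n^2>g^2/100>2\zeta$. The claim about signs follows from (9) and $g_n^2-a_n^2=b_n(b_n-2a_n)$.

For part 2, the hypothesis gives $\kappa g^2>4\zeta$. By (9),

$$\bigl[P_{\lambda_2}(n)-P_{\lambda_2}(n-1)\bigr]-\bigl[P_{\lambda_1}(n)-P_{\lambda_1}(n-1)\bigr]\ge\kappa g^2-4\zeta>0.$$

Thus $H_{\lambda_1}\subseteq H_{\lambda_2}$, and so $r_{\lambda_1}\ge r_{\lambda_2}$. Finally, the second formula in (3) gives $Q_{\lambda_1}(n)-Q_{\lambda_2}(n)\ge\kappa g^2-2\zeta>0$. ∎

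## B Connection with the Original Statement

### B.1 The Checkpoints

Start gradient flow on $\mathcal L_{\rm pre}$ from the aligned weights $(e^{-\tau}U,\,e^{-\tau}V^\top)$, as in Gidel et al. (2019). Substitution shows that the weights are $U\operatorname{diag}(\sqrt{w_i})$ and $\operatorname{diag}(\sqrt{w_i})V^\top$, where

$$\dot w_i=4w_i(a_i-w_i),\qquad w_i(t)=\frac{a_i}{1+(a_ie^{2\tau}-1)e^{-4a_it}}.$$

Take $t_n=\tau/(a_n+a_{n+1})$, with $a_{d+1}=0$. The exponent $2\tau-4a_it_n$ is a negative multiple of $\tau$ for $i\le n$ and a positive multiple for $i>n$. So $w_i(t_n)$ tends to $a_i$ or to $0$, respectively, exponentially fast in $\tau$. This proves (1) with $\rho=e^{-C\tau}$ for large $\tau$, where $C>0$ depends only on $A$.

In [S] the initialization is written as $e^{-\tau}I$. When $U=V$, this differs from ours by a rotation of the hidden layer, which leaves every $\theta(k)$ unchanged. In general some alignment is needed for (1). For example, if $d=1$ and $A=-1$, equal initial weights stay equal, so $\theta$ is never negative.

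### B.2 Corrections to the Printed Version

**Directions of the inequalities.** Theorem A.25 of [S] prints $n\le r$ in part 1 and $r_{\lambda_1}\le r_{\lambda_2}$ in part 2. We prove the directions stated in its Theorem 4.7, since the reversed ones are false. To see this, take $a=(8,6,1)$ and $b=(9,7,5)$, which are $(4,2)$-misaligned. The limiting increments in (9) are $s^2-36$ and $16s^2-1$. For small $\epsilon$ we get $P_0(2)<P_0(1)$, and the inflection point is $2$ at $\lambda=1$ but $3$ at $\lambda=4$.

**Number of steps.** Assumption A.10 of [S] requires $K\ge(\eta\mu)^{-1}\log(100\Gamma/\epsilon)$. This implies our condition whenever $\Gamma\ge1/100$, and so in normalized units. We use a scale-invariant form because the printed bound becomes vacuous for tiny $\Gamma$. Its restatement in Assumption A.21 also omits the factor $1/\eta$. Either defect would allow $\eta\to0$ with $K$ fixed, in which case no fine-tuning takes place and part 1 fails.

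**Batch size.** The printed factor $d-\log(10dK\delta)$ can be negative. We read it as $d+\log(10dK/\delta)$, which is what the union bound produces.

**Position of the covariance.** The printed update for $W_2$ has $S_k(\theta-B)$ where the gradient has $(\theta-B)S_k$. Our proof covers that rule too. The second component of (6) then involves matrices $G',N'$ that obey the same bounds as $G,N$. The term $J^*N$ becomes $(NW_2^\top,DN')$, whose norm is still at most $4\ell\omega$.

**Large penalties.** Lemma A.16 of [S] asserts that the population update is $(1+16\eta\Gamma)$-Lipschitz on weights of norm at most $2\sqrt\Gamma$. This fails for $\lambda\ge8$. Take $d=1$, $A=\theta(0)=1$ and $B=1/2$. The update fixes $(0,0)$ and multiplies $(w,w)$ by a factor tending to $1+\eta(1+2\lambda)$ as $w\to0$. The theorem needs no change on this account. Our proof works only near the diagonal sequence, where (6) places the large coefficient of $z$ inside the non-expansive term.
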